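# True skewness of large light-tailed sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random variable is *truly positively skewed*, in the sense of Kovchegov, if its Fréchet $p$-means increase with $p$. We ask when the sum $S_n$ of many independent copies of $X$ has this property. Suppose that $X$ has a density in $L^r$ for some $r>1$, and that its moment generating function $M$ has an open domain. We prove that the $p$-means of $S_n$ increase on $[1,Tn]$, for every $T$ and all large $n$, if and only if $X$ has positive third central moment and $\theta^{-1}\log(M(\theta)/M(-\theta))$ has positive derivative at every $\theta>0$ where it is defined. If the tails of $X$ are also regular and unequal, in a sense specified below, this condition is equivalent to true positive skewness of one $S_n$, and to that of all $S_n$ with $n$ large. An example shows that the tail assumption cannot be dropped. Finally, when $M$ is finite near zero, Pearson's moment coefficient is positive exactly when adding enough independent hyperbolic secant noise makes $X$ truly positively skewed.

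## 1. Introduction

Let $S_n$ be the sum of $n$ independent copies of a random variable $X$ with mean $\mu$, standard deviation $\sigma$, and moment coefficient of skewness $\gamma=E[(X-\mu)^3]/\sigma^3$. The moment coefficient of $S_n$ is $\gamma/\sqrt n$. Under mild smoothness assumptions [5, 6],
$$\mathrm{mode}(S_n)=n\mu-\tfrac12\gamma\sigma+o(1),\qquad \mathrm{median}(S_n)=n\mu-\tfrac16\gamma\sigma+o(1).$$
So if $\gamma>0$, all three of Pearson's measures of skewness are positive for large $n$.

Kovchegov [8] placed these three measures in a continuum. Write $x^{\langle q\rangle}=\mathrm{sgn}(x)|x|^q$ and $x_\pm=\max(\pm x,0)$. For $p\ge1$, the *$p$-mean* $\nu_p(Y)$ of a continuous random variable $Y$ solves
$$E\big[(Y-\nu_p)^{\langle p-1\rangle}\big]=0.$$
Thus $\nu_1$ is the median and $\nu_2$ is the mean, and $\nu_2<\nu_4$ exactly when the moment coefficient is positive [8, Prop. 1]. A variable with all moments is *truly positively skewed* if $\nu_p$ is strictly increasing on $[1,\infty)$. Statements about monotonicity down to $p=1$ will always include uniqueness of the median.

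We ask which distributions have truly positively skewed sums for all large $n$. In particular, is $\gamma>0$ enough, and is true positive skewness of $X$ enough? The central limit theorem does not decide this, since $p$ may grow with $n$ at any rate.

Let $M(\theta)=E[e^{\theta X}]$ and $\Lambda=\log M$. In Sections 1–3 we assume:

**(H)** $X$ has a density $f\in L^r(\mathbb R)$ for some $r>1$, and $\{\theta:M(\theta)<\infty\}$ is an open interval $(-\theta_L,\theta_R)$.

Put $\theta^*=\min(\theta_L,\theta_R)$. Let $L$ and $R$ be the endpoints of the support, possibly infinite. The answer involves a second family of centroids.

**Definition 1.** For $0<\theta<\theta^*$, the *hyperbolic mean* of $X$ is
$$m(\theta)=\operatorname{argmin}_a E[\cosh\theta(X-a)]=\frac1{2\theta}\log\frac{M(\theta)}{M(-\theta)}.$$
We call $X$ *hyperbolically positively skewed* if $\gamma>0$ and $m'>0$ on $(0,\theta^*)$.

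Unlike $p$-means, hyperbolic means add over independent summands. Since $m(\theta)=\mu+\gamma\sigma^3\theta^2/6+O(\theta^4)$, Pearson's coefficient describes them near $\theta=0$. A rule-of-signs argument shows that the $p$-means of even order control them everywhere.

**Proposition 1.** *Consider the inequalities*
$$\nu_2(S_n)<\nu_4(S_n)\le\nu_6(S_n)\le\cdots.\tag{1}$$
*Suppose that either (a) they all hold for some $n$, or (b) for every $T>0$ they hold up to order $Tn$ for arbitrarily large $n$. Then $X$ is hyperbolically positively skewed.*

*Proof.* The first inequality gives $\gamma>0$. Fix $0<\theta<\theta'<\theta^*$, and let $a=m(\theta)$ and $Y=S_n-na$. For $0<z<\theta^*$,
$$g(z):=E[\sinh zY]=\big(M(z)M(-z)\big)^{n/2}\sinh\big(nz(m(z)-a)\big).$$
Hence $g(\theta)=0$, and $g'(\theta)$ has the sign of $m'(\theta)$. Also $g(z)=\sum_{k\text{ odd}}c_kz^k$, where $c_k=E[Y^k]/k!$ has the sign of $\nu_{k+1}(S_n)-na$.

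Let $N=\infty$ in case (a), and let $N$ be the largest even integer not exceeding $Tn$ in case (b). By (1) there is a finite even $j\in[0,N]$ such that $c_k\le0$ for $k<j$ and $c_k\ge0$ for $j<k<N$. In case (a), $j$ can be taken finite because $g(\theta)=0$ and the $c_k$ do not all vanish. Therefore
$$\theta g'(\theta)=\sum_{k\text{ odd}}(k-j)c_k\theta^k\ \ge\ |c_1|\theta+|c_3|\theta^3-\sum_{k>N}k|c_k|\theta^k.$$
We have $c_1=n(\mu-a)$, and if $a=\mu$ then $c_3=n\gamma\sigma^3/6$. So $|c_1|\theta+|c_3|\theta^3$ has a positive lower bound independent of $n$. This settles (a).

For (b), note that $|c_k|\theta'^k\le E[e^{\theta'|Y|}]\le2B^n$, where $B=\max_\pm e^{\mp a\theta'}M(\pm\theta')$. If $T$ is large enough, the sum over $k>N$ therefore tends to zero as $n\to\infty$. ∎

For the converse we use two known tools. The first is the monotonicity criterion behind [8, Thm. 1 and Lemma 2]; see also [9, Remark 1.9].

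**Lemma 1.** *Let $Y$ have a density $g$ and all moments. Given $q=p-1>0$, fix $v=\nu_p(Y)$ and put $A_\pm(s)=\log E[(Y-v)_\pm^s]$. If*
$$A_+'(q)>A_-'(q)\tag{2}$$
*for every $p$ in an interval, then $\nu_p(Y)$ is strictly increasing on that interval. If the median is unique, $\nu_p(Y)$ is continuous at $p=1$.*

*Condition (2) holds if $D(y)=g(v+y)-g(v-y)$ is nonpositive on some $(0,c)$, nonnegative on $(c,\infty)$, and not almost everywhere zero.*

*Proof.* The function $\Phi(v,q)=E[(Y-v)^{\langle q\rangle}]$ is continuous, and it is strictly decreasing in $v$ for $q>0$. Condition (2) says that $\partial_q\Phi>0$ at its zero. The first two assertions follow. For the last, $\partial_q\Phi=\int_0^\infty y^q\log(y/c)D(y)\,dy>0$. ∎

**Lemma 2** ([12, Thms. 10.8 and 25.7]). *If differentiable convex functions on an open interval converge pointwise to a differentiable function, then the functions and their derivatives converge locally uniformly.*

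**Example 1 (Gamma distribution).** For shape $\alpha$ and unit scale,
$$m(\theta)=\alpha\big(1+\theta^2/3+\theta^4/5+\cdots\big),\qquad 0<\theta<1.$$
So the distribution is hyperbolically positively skewed. This agrees with Proposition 1, since gamma distributions are truly positively skewed [8].

## 2. True positive skewness of sums via hyperbolic means

Our first theorem needs no assumption beyond (H).

**Theorem 1.** *Assume (H). Then $X$ is hyperbolically positively skewed if and only if, for every $T>0$, the function $p\mapsto\nu_p(S_n)$ is strictly increasing on $[1,Tn]$ for all sufficiently large $n$.*

Orders much larger than $n$ depend on the extreme tails of $X$.

**Definition 2.** We say that $X$ has *regular unequal tails* if one of the following holds.

**(T1)** $L$ and $R$ are finite, the functions $U_+(x)=P(X>R-x)$ and $U_-(x)=P(X<L+x)$ are regularly varying as $x\downarrow0$, and $U_+/U_-$ tends to some $c\in[0,\infty]$ with $c\ne1$.

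**(T2)** For some $\beta\ge1$, the limits $c_\pm=\lim_{x\to\infty}-x^{-\beta}\log P(\pm X>x)$ exist in $(0,\infty]$, and $c_+\ne c_-$.

Beta distributions with unequal parameters satisfy (T1). Gamma distributions, Weibull distributions with shape at least $1$, and asymmetric skew-normal distributions satisfy (T2).

**Theorem 2.** *Assume (H), and suppose that $X$ has regular unequal tails. The following are equivalent.*

1. *$X$ is hyperbolically positively skewed.*
2. *$S_n$ is truly positively skewed for some $n\ge1$.*
3. *$S_n$ is truly positively skewed for all sufficiently large $n$.*

Under these assumptions, the set of $n$ for which $S_n$ is truly positively skewed is thus either empty or has finite complement.

We verify (2) separately when $p/n$ tends to zero, to a positive number, and to infinity. All hypotheses and conclusions are invariant under increasing affine maps, so we take $\mu=0$ and $\sigma=1$. In the next three lemmas, $n$ may run through any subsequence.

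### 2.1. Orders $p=o(n)$

**Lemma 3.** *Assume (H) and $\gamma>0$. If $p=p_n\ge1$ and $p/n\to0$, then*
$$\nu_p(S_n)=\frac{\gamma(p-2)}6+o(p).$$
*For large $n$, the median of $S_n$ is unique, and $S_n$ satisfies (2) at $p_n$ if $p_n>1$.*

*Proof.* Choose $\eta>0$ so that $\Lambda$ is analytic and $|\Lambda''-1|\le1/4$ on the complex disc $|z|\le3\eta$. There are $\delta>0$, $\rho<1$ and $C$ such that, for large $n$,
$$\int_{|u|>\eta}|M(\theta+iu)|^n\,du\le C\rho^n\qquad(|\theta|\le\delta).\tag{3}$$
To see this, assume without loss that $r\le2$, and put $s=(1+r)/2$. The Cauchy–Schwarz inequality gives $\int(e^{\theta x}f)^s\le M(2s\theta)^{1/2}(\int f^r)^{1/2}$. By the Hausdorff–Young inequality, $M(\theta+i\,\cdot)$ is bounded in $L^{s/(s-1)}$ for small $|\theta|$. Moreover, $\sup_{|u|\ge\eta}|M(iu)|<1$ and $|M(\theta+iu)-M(iu)|\le E|e^{\theta X}-1|$. These facts give (3).

For $0<\theta\le\delta$ and large $n$, Fourier inversion yields
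$$G_\pm(v,p):=\frac{E[(S_n-v)_\pm^{p-1}]}{\Gamma(p)}=\frac1{2\pi i}\int_{\operatorname{Re}z=\theta}M(\pm z)^ne^{\mp vz}z^{-p}\,dz,\tag{4}$$
where $x_\pm^0=\mathbf 1_{\{\pm x>0\}}$. Differentiation in $p$ inserts the factor $-\log z$. By passing to subsequences, it suffices to treat two cases.

**Case i:** $p_n\to p_0<\infty$. Take $z=w/\sqrt n$ with $w=1+iu$, and keep $v$ bounded. Then
$$F_n(v,p):=n^{1-p/2}(G_+-G_-)=\frac1{2\pi}\int\sqrt n\,\big(M(z)^ne^{-vz}-M(-z)^ne^{vz}\big)\,w^{-p}\,du.$$
By (3), the range $|u|>\eta\sqrt n$ contributes $O(n\rho^n)$ to $F_n$ and to $\partial_pF_n$. On the remaining range,
$$\operatorname{Re}\,n\Lambda(\pm z)\le1-3u^2/8,\qquad n^{3/2}|\Lambda(z)-\Lambda(-z)|\le C|w|^3.$$
So the factor in front of $w^{-p}$ is bounded there by $C|w|^3e^{-3u^2/8}$. It converges to $e^{w^2/2}(\gamma w^3/3-2vw)$.

Put $b(s)=\frac1{2\pi}\int e^{w^2/2}w^{-s}du$. Integration by parts gives $b(p-3)=(p-2)b(p-1)$. Also $b(0)=(2\pi)^{-1/2}$, and $b(s)=E[\xi^{s-1};\xi>0]/\Gamma(s)>0$ for $s>0$, where $\xi$ is standard normal. By dominated convergence,
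$$F_n(v,p)\longrightarrow2b(p-1)\Big(\frac{\gamma(p-2)}6-v\Big),$$
together with the derivative in $p$, uniformly on compact subsets of $\mathbb R\times[1,\infty)$.

Since $F_n$ is nonincreasing in $v$, every zero of $F_n(\cdot,p_n)$ tends to $\gamma(p_0-2)/6$. At that zero, $\partial_pF_n\to\gamma b(p_0-1)/3>0$, which gives (2). The medians of $S_n$ are thus bounded. By the local limit theorem, the density of $S_n$ is eventually positive on every bounded interval, so the median is eventually unique.

**Case ii:** $p_n\to\infty$. Let $\tau=\sqrt{p/n}\to0$. All estimates below are uniform in $0\le v\le\gamma p/3$. Put
$$K_\pm(\theta)=n\Lambda(\pm\theta)\mp v\theta-p\log\theta.$$
The minimizers $\theta_\pm$ of these strictly convex functions solve $n\theta^2\pm n\gamma\theta^3/2\mp v\theta+O(n\theta^4)=p$. Hence
$$\theta_\pm=\tau\Big(1\mp\tau\Big(\frac\gamma4-\frac v{2p}\Big)+O(\tau^2)\Big).\tag{5}$$
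In (4), take $z=\theta_\pm(1+\zeta)$ with $\zeta=iu/\sqrt p$. Let $h_\pm(u)$ be the integrand divided by its value at $u=0$. Then
$$G_\pm=\frac{\theta_\pm e^{K_\pm(\theta_\pm)}}{2\pi\sqrt p}\int h_\pm\,du,\qquad
\partial_p\log G_\pm=-\log\theta_\pm-\frac{\int\log(1+\zeta)\,h_\pm\,du}{\int h_\pm\,du}.$$
For $|\operatorname{Im}z|\le\eta$, Taylor's formula and $K_\pm'(\theta_\pm)=0$ give
$$h_\pm(u)=e^{-\lambda_\pm(u)u^2}\Big(\frac{e^\zeta}{1+\zeta}\Big)^p,\qquad
\lambda_\pm(u)=\frac{\theta_\pm^2}{\tau^2}\int_0^1(1-s)\Lambda''\big(\pm\theta_\pm(1+s\zeta)\big)ds.$$
Here $\operatorname{Re}\lambda_\pm\ge1/4$ and $\lambda_\pm=1/2+O(\tau(1+|u|))$.

We compare both $h_+$ and $h_-$ with $h_0(u)=e^{-u^2/2}\big(e^\zeta/(1+\zeta)\big)^p$. Since $|e^\zeta/(1+\zeta)|\le1$, on the same range we have
$$|h_\pm-h_0|\le C\tau u^2(1+|u|)e^{-u^2/4}.$$
Outside this range, the integrals of $|h_\pm|$ and $|h_0|$ are exponentially small in $n$, with or without the factor $|\log(1+\zeta)|$. For $h_\pm$ this follows from (3), from $M(\pm\theta_\pm)\ge1$, and from $|\log(1+\zeta)|\le|\zeta|\le|1+\zeta|$. Consequently,
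$$\int h_\pm=\int h_0+O(\tau),\qquad \int\log(1+\zeta)h_\pm=\int\log(1+\zeta)h_0+O(\tau/\sqrt p).$$
The last integral is $O(1/\sqrt p)$, and $\int h_0\to\int e^{-u^2}du>0$. The leading terms therefore cancel between the two sides:
$$\log\frac{G_+}{G_-}=K_+(\theta_+)-K_-(\theta_-)+O(\tau),\qquad
\partial_p\log\frac{G_+}{G_-}=\log\frac{\theta_-}{\theta_+}+O\Big(\frac\tau{\sqrt p}\Big).$$
The difference of the two minima lies between the values at $\theta_+$ and $\theta_-$ of
$$K_+-K_-=n\gamma\theta^3/3-2v\theta+O(n\theta^5).$$
Using (5), we obtain
$$\log\frac{G_+}{G_-}=2p\tau\Big(\frac\gamma6-\frac vp+o(1)\Big),\qquad
\partial_p\log\frac{G_+}{G_-}=\tau\Big(\frac\gamma2-\frac vp+o(1)\Big).$$
The first formula shows that $\nu_p(S_n)$ lies in $[0,\gamma p/3]$ and that $\nu_p(S_n)/p\to\gamma/6$. At this point the second expression equals $\tau(\gamma/3+o(1))$, which is positive. ∎

### 2.2. Orders proportional to $n$

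Condition (2) is invariant under scaling, so we may work with $\bar X=S_n/n$.

**Lemma 4.** *Assume (H), and let $X$ be hyperbolically positively skewed. If $p_n/n\to t_0\in(0,\infty)$, then $S_n$ satisfies (2) at $p_n$ for large $n$.*

*Proof.* For $a\in(L,R)$ and $t>0$, consider the strictly convex functions of $\theta>0$
$$\ell_\pm(\theta)=\Lambda(\pm\theta)\mp a\theta-t\log\theta.$$
They tend to infinity at both ends of their domains, because the domain of $M$ is open and $L<a<R$. Let $\theta_\pm$ be their minimizers, and put $\Psi_\pm(a,t)=t\log(t/e)+\ell_\pm(\theta_\pm)$. These functions are smooth, with
$$\partial_a\Psi_\pm=\mp\theta_\pm,\qquad \partial_t\Psi_\pm=\log(t/\theta_\pm).$$
We claim that
$$\frac1n\log E[(\bar X-a)_\pm^{nt}]\longrightarrow\Psi_\pm(a,t).\tag{6}$$
The upper bound follows from $y_+^{nt}\le(t/(e\theta))^{nt}e^{n\theta y}$. For the lower bound, tilt each summand by $e^{\pm\theta_\pm x}/M(\pm\theta_\pm)$. Under the tilted law, $\pm(\bar X-a)\to t/\theta_\pm$ in probability. Restricting the expectation to an arbitrarily small neighborhood of this value proves (6). The convergence is locally uniform, by monotonicity in $a$ and convexity in $t$.

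The difference $\Psi_+-\Psi_-$ is strictly decreasing in $a$. It tends to $-\infty$ as $a\uparrow R$: use $\Psi_+\le t\log(R-a)$ if $R<\infty$, and $\Psi_-\ge t\log a$ for $a>0$ otherwise. Likewise it tends to $+\infty$ as $a\downarrow L$. Let $a$ now be its unique zero at $t=t_0$. By (6) and Lemma 2,
$$\nu_{p_n}(\bar X)\to a,\qquad A_\pm'(p_n-1)\to\log(t_0/\theta_\pm).$$
It remains to show that $\theta_+<\theta_-$.

Since $m>m(0+)=0$, we have $M(\theta)>M(-\theta)$ on $(0,\theta^*)$. As $M$ tends to infinity at a finite endpoint of its domain, this forces $\theta_R\le\theta_L$. In particular, $\theta_+<\theta^*$.

Suppose that $\theta_-\le\theta_+$. The functions $\ell_\pm$ have equal minima, and $\ell_+-\ell_-=2\theta(m(\theta)-a)$. Hence $m(\theta_+)\le a\le m(\theta_-)$. Since $m$ is strictly increasing, $\theta_+=\theta_-$ and $m(\theta_+)=a$. But then
$$0=(\ell_+-\ell_-)'(\theta_+)=2\theta_+m'(\theta_+)>0,$$
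a contradiction. ∎

### 2.3. Orders much larger than $n$

**Lemma 5.** *Assume (H), and let $X$ be hyperbolically positively skewed with regular unequal tails. If $p_n/n\to\infty$, then $S_n$ satisfies (2) at $p_n$ for large $n$.*

*Proof.* Write $q=p_n-1$ and $t=q/n\to\infty$.

**Case i:** (T1) holds. Let $Z_+=R-X$, $Z_-=X-L$ and $\varphi_\pm(\theta)=E[e^{-\theta Z_\pm}]$. If $\beta_\pm$ is the index of $U_\pm$, Karamata's theorem [2, Sect. 1.7] gives
$$\varphi_\pm(\theta)\sim\Gamma(1+\beta_\pm)U_\pm(1/\theta)\qquad(\theta\to\infty).$$
The indices agree when $0<c<\infty$, so $\varphi_+/\varphi_-\to c$ in all cases. Now
$$m(\theta)=\frac{L+R}2+\frac1{2\theta}\log\frac{\varphi_+(\theta)}{\varphi_-(\theta)}$$
increases to $(L+R)/2$. Hence $\varphi_+<\varphi_-$, and since $c\ne1$, we get $c<1$.

Put $d_+=R-a$ and $d_-=a-L$. For fixed $s>0$, locally uniformly in $a\in(L,R)$, we claim that
$$\frac1n\log E[(\bar X-a)_\pm^{sq}]=st\log d_\pm+\log\varphi_\pm(st/d_\pm)+o(1).\tag{7}$$
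To prove this, drop the subscripts and set $\theta=st/d$. Let $V$ be the sample mean of the variables $Z/d$. Write $\tilde E$ for expectation after tilting each summand by $e^{-\theta Z}/\varphi(\theta)$. The expectation in (7) equals
$$d^{sq}\,\varphi(\theta)^n\,\tilde E\big[\big((1-V)_+e^V\big)^{sq}\big].$$
The last factor is at most $1$. On the other hand,
$$\tilde E[V]\le\frac{\varphi(\theta/2)}{d\,\theta\,\varphi(\theta)}\le\frac Ct,$$
and $(1-x)e^x\ge e^{-x^2}$ on $[0,1/2]$. By Markov's inequality, the last factor is eventually at least $\frac12\exp(-4C^2sn/t)$. This proves (7).

Dividing (7) by $t$ shows that $\nu_{p_n}(\bar X)\to(L+R)/2$. Take $a=\nu_{p_n}(\bar X)$. By (7), the convex functions
$$s\mapsto n^{-1}A_\pm(sq)-st\log d_\pm-\log\varphi_\pm(t/d_\pm)$$
converge to $-\beta_\pm\log s$. Comparing values and derivatives at $s=1$ by Lemma 2, we find
$$tA_\pm'(q)-n^{-1}A_\pm(q)=-\beta_\pm-\log\varphi_\pm(t/d_\pm)+o(1).$$
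Since $A_+(q)=A_-(q)$ and $d_+/d_-\to1$, subtraction gives
$$t\big(A_+'(q)-A_-'(q)\big)\to-\log c\in(0,\infty].$$

**Case ii:** (T2) holds. The proof of Lemma 4 showed that $\theta_R\le\theta_L$ and $M(\theta)\ge M(-\theta)$ for $\theta>0$. If $\beta=1$, then $\theta_R=c_+$ and $\theta_L=c_-$. If $\beta>1$, Laplace's method gives
$$\theta^{-\beta/(\beta-1)}\Lambda(\pm\theta)\to\sup_{x\ge0}(x-c_\pm x^\beta),$$
with the convention $\infty\cdot0=0$. In either case $c_+\le c_-$, and hence $c_+<c_-$.

Let $W=t^{-1/\beta}\bar X$. For $\alpha,s>0$, put $J_\pm(y)=c_\pm(y\pm\alpha)_+^\beta$. We claim that
$$\frac1q\log E[(W-\alpha)_\pm^{sq}]\longrightarrow\psi_\pm(\alpha,s):=\max_{y>0}\{s\log y-J_\pm(y)\}.\tag{8}$$
For $0<c'<c_\pm$, convexity gives
$$E[\exp(qc'W_\pm^\beta)]\le\big(E[\exp(c'X_\pm^\beta)]\big)^n=e^{o(q)}.$$
So the upper limit in (8) is at most $\max_y\{s\log y-c'(y\pm\alpha)_+^\beta\}$, and we let $c'\uparrow c_\pm$.

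For the lower bound, the expectation is at least $y^{sq}P(\pm W>y\pm\alpha)$. For $x>0$ we have $P(\pm W>x)\ge P(\pm X>xt^{1/\beta})^n$, while $P(-W>-x)\to1$. Applying (T2) and optimizing over $y\ne\alpha$ proves (8).

The maximizers $y_\pm$ in (8) are unique, so $\partial_s\psi_\pm=\log y_\pm$. The continuous function $\psi_+(\alpha,1)-\psi_-(\alpha,1)$ decreases strictly from $\beta^{-1}\log(c_-/c_+)>0$ to $-\infty$. Let $\alpha$ be its zero, and take $s=1$. As in Lemma 4, $\nu_{p_n}(W)\to\alpha$, and for the variable $W$ we have $A_\pm'(q)\to\log y_\pm$. We must show that $y_+>y_-$.

If $c_-=\infty$, then $y_-=\alpha$ and $\log y_+=\log\alpha+J_+(y_+)>\log y_-$.

If $c_-<\infty$, then $J_+-J_-$ has a single positive zero $y_0$, and $y_0>\alpha$. The difference is positive before $y_0$ and negative after it. Equality of the two maxima forces $y_-\le y_0\le y_+$. Equality throughout would give $J_+'(y_0)=1/y_0=J_-'(y_0)$. This is impossible, because $J_\pm'(y_0)=\beta J_+(y_0)/(y_0\pm\alpha)$. ∎

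*Proof of Theorems 1 and 2.* Proposition 1 gives the "if" part of Theorem 1 and the implication $2\Rightarrow1$ of Theorem 2. The implication $3\Rightarrow2$ is immediate.

Let $X$ be hyperbolically positively skewed, and suppose that the asserted monotonicity fails for infinitely many $n$. The median is eventually unique by Lemma 3. So Lemma 1 provides orders $p_n>1$ at which (2) fails, with $p_n\le Tn$ in the setting of Theorem 1. Along a subsequence, $p_n/n$ converges in $[0,\infty]$, and the limit is finite in the setting of Theorem 1. This contradicts Lemma 3, 4 or 5. ∎

**Remark 1.** The mode can be included when $f$ is log-concave. Then the density $f_n$ of $S_n$ is log-concave, and $|M(iu)|\le C/|u|$. The estimates in Case i of Lemma 3, applied on the imaginary axis, give
$$n^{3/2}f_n'(v)=\frac{n^{3/2}}{2\pi}\int u\operatorname{Im}\big(e^{-iuv}M(iu)^n\big)\,du\longrightarrow-\frac{v+\gamma/2}{\sqrt{2\pi}}.$$
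So the modes tend to $-\gamma/2$, as in [5, 6]. If $\gamma>0$, they eventually lie to the left of the median.

## 3. Examples

### 3.1. Weibull distribution

Let $f(x)=kx^{k-1}e^{-x^k}$ on $(0,\infty)$. By [9, Thm. 2.13], this distribution is truly positively skewed with its mode below its median exactly when $k<1/(1-\log2)\approx3.259$. Its moment coefficient is positive exactly when $k<k_0\approx3.602$; see [4]. For sums, the second threshold is the relevant one.

**Corollary 1.** *For $1\le k<k_0$, the sum $S_n$ is truly positively skewed for all large $n$, with its mode below its median. For $k\ge k_0$, no $S_n$ is truly positively skewed.*

*Proof.* The second assertion follows from $\gamma\le0$. For the first, $f$ is log-concave and satisfies (H) and (T2). By Proposition 1, Theorem 2 and Remark 1, it suffices to verify (1) for $n=1$.

Fix $a>0$. For $0<y<a$, write $y=a\tanh s$. Then
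$$(a^2-y^2)\frac d{dy}\log\frac{f(a+y)}{f(a-y)}=2a(k-1)-2ka^{k+1}w(s),\qquad w(s)=\frac{\cosh((k-1)s)}{\cosh^{k+1}s}.$$
The function $(\log w)'=(k-1)\tanh((k-1)s)-(k+1)\tanh s$ is negative if $k\le2$. If $k>2$, it changes sign at most once, from $+$ to $-$, because $\tanh((k-1)s)/\tanh s$ decreases.

So the displayed derivative has sign pattern $+,-,+$, with some blocks possibly absent. The same holds for $f(a+y)-f(a-y)$, which vanishes at $y=0$ and is positive for $y>a$. A Mellin transform has no more sign changes than the function transformed [7]. Hence $p\mapsto E[(X-a)^{\langle p-1\rangle}]$ changes sign at most twice. It is positive for large $p$, since $X$ is bounded below but not above.

We know that $\nu_2<\nu_4$. If (1) fails, let $j\ge2$ be the first index with $\nu_{2j}>\nu_{2j+2}$. Choose $a$ with $\max(\nu_2,\nu_{2j+2})<a<\nu_{2j}$. The signs at $p=2$, $2j$, $2j+2$ and at large $p$ are then $-,+,-,+$, a contradiction. ∎

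For $3.44<k<3.60$ the median of $X$ exceeds its mean [4, 9]. Thus summation can create true positive skewness.

### 3.2. A combination of gamma variables

Let $X=Y_1-Y_2/2+Y_3/4$, where the $Y_i$ are independent gamma variables with unit scale and shapes $1$, $300$ and $2400$. By Example 1,
$$m(\theta)=\sum_{j\text{ odd}}\frac{a_j}{j}\theta^{j-1},\qquad a_j=1-300\cdot2^{-j}+2400\cdot4^{-j},\qquad 0<\theta<1.$$
Here $a_3=1$, $a_5<-6$, and $a_j\le1$ for $j\ge7$. Hence $\gamma>0$, but
$$m'(1/2)<\tfrac13-\tfrac35+\tfrac1{24}<0.$$
By Proposition 1, no $S_n$ is truly positively skewed. Yet $X$ is log-concave, so by Lemma 3 and Remark 1 all three Pearson coefficients of $S_n$ are eventually positive. The right tail is also the heavier one: (T2) holds with $\beta=1$, $c_+=1$ and $c_-=2$.

### 3.3. A distribution with irregular tails

The tail assumption in Theorem 2 cannot be omitted.

**Theorem 3.** *There is a truly positively skewed $X$, with a bounded unimodal density and all exponential moments, such that $S_n$ is not truly positively skewed for any $n\ge2$.*

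*Proof.* For $j\ge1$, let $x_j=e^{j^2}$ and $w_j=e^{-jx_j}$. Let $w_0=1-\sum_{j\ge1}w_j>0$, and define
$$f(x)=w_0\frac{1-x}2\mathbf 1_{[-1,1]}(x)+\sum_{j\ge1}\frac{w_j}{2x_j}\mathbf 1_{[-x_j,x_j]}(x).$$
This density is bounded and unimodal with mode $-1$, and $M$ is finite everywhere.

For $a\in[-1,0]$, the difference $f(a+y)-f(a-y)$ equals $-w_0y$ on $(0,1+a)$ and is nonnegative for $y>1+a$. At $a=-1$ it is nonnegative and not almost everywhere zero. At $a=0$ it vanishes for $y>1$. Therefore $-1<\nu_p(X)<0$ for every $p$, and Lemma 1 shows that $X$ is truly positively skewed. By Proposition 1, $m(1)<m(2)$.

Fix $n\ge2$. We will prove that
$$\lim_{k\to\infty}\nu_{1+\theta x_k}(S_n)=(n-1)m(\theta)\qquad\text{for }\theta\in\{1,2\}.\tag{9}$$
Since $2x_k<x_{k+1}$, this rules out monotonicity.

Fix $v\in\mathbb R$, and put $q=\theta x_k$ and $Y=S_{n-1}-v$. Label each summand by the index of its mixture component. Let $B_k$ be the event that the first $n-1$ labels are less than $k$. The event that one label equals $k$ and all others are smaller contributes to $E[(S_n-v)^{\langle q\rangle}]$ the amount
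$$\frac{nw_kx_k^q}{2(q+1)}\,E\Big[\,|1+Y/x_k|^{q+1}-|1-Y/x_k|^{q+1};\,B_k\Big]
=\frac{nw_kx_k^q}{q+1}\big(E[\sinh\theta Y]+o(1)\big).$$
Here we used dominated convergence with the bound $e^{3|Y|}$.

For large $k$, the other contributions, divided by $w_kx_k^q$, are bounded in absolute value as follows.

- If all labels are less than $k$, the bound is $(2nx_{k-1}/x_k)^q/w_k\le(2ne^{1-k})^q$.
- If the largest label is $k$ and occurs at least twice, it is $n^2w_k(2n)^q=n^2(2ne^{-k/\theta})^q$.
- If the largest label is $j>k$, it is $n\exp\big(-jx_j+kx_k+2x_k(j^2+\log2n)\big)$. This is at most $e^{-x_j}$, because $x_k\le e^{1-2j}x_j$.

The sum of these bounds is $o(1/q)$. Since $E[\sinh\theta Y]$ has the sign of $(n-1)m(\theta)-v$, (9) follows. ∎

By Theorem 1, the failure of monotonicity in this example occurs only at orders $p$ with $p/n\to\infty$ as $n\to\infty$.

## 4. Extending to sums with symmetric noise

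Adding an independent symmetric variable leaves $m$ unchanged where it remains defined, but may shrink its domain. Noise with exponential tails and a large scale leaves only small values of $\theta$, where $m$ is governed by $\gamma$. This suggests the following characterization of Pearson's coefficient.

**Theorem 4.** *Let $X$ be nondegenerate with $M$ finite near zero; no density is required. Let $Z$ be independent of $X$ with density $1/(\pi\cosh x)$. If $\gamma>0$, then $X+sZ$ is truly positively skewed for all large $s$. If $\gamma\le0$, it is not truly positively skewed for any $s>0$.*

*Proof.* The variables $X$ and $X+sZ$ have the same third central moment, which proves the second assertion.

For the first, take $\mu=0$, $\sigma=1$ and $\varepsilon=1/s$. Let $g$ be the density of $\varepsilon X+Z$, which is positive everywhere. Put $V=\varepsilon X-a$. The identity $\cosh(y-V)\cosh(y+V)=\cosh^2y+\sinh^2V$ gives
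$$g(a+y)-g(a-y)=\frac{2\sinh y}{\pi\cosh^2y}\,h\big(\cosh^{-2}y\big),\qquad h(u)=E\Big[\frac{\sinh V}{1+u\sinh^2V}\Big].$$
Uniformly in $u\in[0,1]$ and $|a|\le\varepsilon^2$,
$$h(u)=E[V]+O\big(E[|V|^3e^{3|V|}]\big)=-a+O(\varepsilon^3),$$
$$h'(u)=-E[V^3]+O\big(E[|V|^5e^{5|V|}]\big)=-\gamma\varepsilon^3+O(\varepsilon^4).$$
Let $\varepsilon$ be small. The first estimate at $a=\pm\varepsilon^2$ shows that every $p$-mean lies in $(-\varepsilon^2,\varepsilon^2)$. The second shows that $h(\cosh^{-2}y)$ is strictly increasing in $y>0$ for all such $a$. When $a$ is a $p$-mean, this function must change sign. It therefore does so exactly once, from $-$ to $+$, and Lemma 1 applies. ∎

## 5. Discussion

Under the assumptions of Theorem 2, true positive skewness of large sums is decided by one explicit function of the moment generating function. Pearson's coefficient governs the orders $p=o(n)$, the hyperbolic means govern the orders proportional to $n$, and the tails govern the rest.

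We now describe the closest earlier work. True skewness and its single-crossing criterion are due to Kovchegov [8]. Kovchegov, Negrón, Pertel and Wang [9] treat further families and limits in distribution. They also discuss the failure of true skewness under addition of two variables. The limits of the mode and the median of $S_n$ are due to Haldane [5] and Hall [6]. Under stronger assumptions, Lemma 3 extends the median formula to all orders $p=o(n)$ and adds monotonicity. Its proof uses the saddle-point method [3].

Aubrun and Nechita [1] used Cramér's theorem to decide when one convolution power stochastically dominates another. They also used a lacunary mixture to show the limits of such a criterion. Lemma 4 and Theorem 3 are in the same spirit. In our problem, however, a distribution is compared with its own reflection about a moving center. For $p=o(n)$ the two sides agree to leading order, so Cramér's theorem cannot separate them.

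The hyperbolic means belong to the class of monotone additive statistics characterized by Mu, Pomatto, Strack and Tamuz [10]. Theorem 4 is modeled on the theorem of Pomatto, Strack and Tamuz [11] that independent noise can turn a strict inequality between means into stochastic dominance.

Several cases remain open. We have not treated lattice distributions or distributions without exponential moments. For a nonnegative variable with a regular heavy right tail, the interval $(0,\theta^*)$ is empty, and one may ask whether $\gamma>0$ alone is then sufficient. We also do not know whether statements 2 and 3 of Theorem 2 are equivalent for every log-concave density.
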